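# Solution Discovery via Noisy Votes on the True Incumbent

Claude

*Autonomous unpublished manuscript*

## Abstract

In the open-ended Bayesian optimization (BO) model of Adachi, Suzuki and Ziomek, each evaluation is followed by a noisy vote on the utility of the task's incumbent. Their analysis takes the incumbent to be the noiseless best value so far. We show that such votes locate the solution polynomially faster than ordinary BO can, and we prove matching lower bounds in the following settings. Throughout, noise is Gaussian and the utility has slope bounded above and below.

Suppose the budget $T$ is known and $k$ tasks share a $\nu$-Hölder objective on $[0,1]^d$, with $\nu\le2$. The optimal exponent $\alpha$ in the loss $T^{-\alpha}$ of the reported solution is
$$\min\Big\{\frac{\nu}{d},\ \frac{\nu}{2\nu+d_k}\Big\},\qquad d_k=\frac{d}{1+k(d+1)},$$
against $\nu/(2\nu+d)$ without votes. The formula also holds for Matérn objectives with $\nu\le 2$ when $d=1$ or the minimum is $\nu/d$.

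For one task and an unknown budget, we determine the exponent for both classes and all $\nu$ and $d$. For $\nu\le2$ and $d<4\nu$ it is $1/(1+\sqrt{1+2d/\nu})$, and not knowing the budget has a polynomial price.

## 1 Introduction

Open-ended BO [1] lets an optimizer generate tasks as well as solve them. Its goal is to find a good task together with that task's solution. Each round returns a noisy objective value and a noisy *vote* on the utility of the task's incumbent. The Generate-Select-Refine algorithm (GSR) of [1] uses the votes to choose among tasks and runs GP-UCB inside each task. Its regret bound is within a logarithmic factor of the bound for single-task BO.

It is tempting to conclude that only this logarithm remains to be removed. However, the incumbent in the analysis of [1] is the largest *noiseless* value evaluated so far (§2.1, footnote 1). A single vote therefore carries information about every design the task has tried.

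The obstacle to using this information is that an incumbent never goes down. Once a task has evaluated the best design, its later votes say nothing about which design that was. Fast exploration wastes the signal, and slow exploration wastes the budget.

We determine how well this conflict can be resolved. Table 1 gives examples.

**Table 1.** Optimal exponents for Matérn objectives (larger is faster). The last row has the kernel and dimension of the wine benchmark in [1].

| $(\nu,d)$ | no votes | unknown $T$, $k=1$ | known $T$, $k=1$ | known $T$, $k=2$ | known $T$, $k\to\infty$ |
|---|---|---|---|---|---|
| $(1/2,1)$ | $1/4$ | $1/(1+\sqrt5)$ | $3/8$ | $5/12$ | $1/2$ |
| $(3/2,1)$ | 0.375 | 0.396 | 0.450 | 0.469 | 0.500 |
| $(3/2,4)$ | 0.214 | 0.284 | 0.375 | 0.375 | 0.375 |
| $(5/2,11)$ | 0.156 | 0.213 | 0.213 | 0.213 | 0.213 |

**Our contributions.**

1. For a known budget and Hölder smoothness $\nu\le2$, we find the optimal exponent for every fixed number of tasks sharing an objective. One task already replaces $d$ by $d/(d+2)<1$ in the noisy rate, until the noiseless rate takes over.
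2. For an unknown budget and one task, we find the optimal exponent for all Hölder and Matérn classes. It always exceeds that of ordinary BO.
3. For all these classes, we find the ceiling that no number of tasks can pass. The known-budget exponent tends to it as $k\to\infty$.

### 1.1 Related Work

We know of no earlier minimax analysis of optimization with noisy feedback on a running maximum.

**BO without votes** has optimal exponent $\nu/(2\nu+d)$ on Matérn balls [2, 3] and on Hölder balls [4, 5]. With exact evaluations the Matérn exponent is $\nu/d$ [6]. Our lower bounds start from the hidden-bump method of these works.

**Best queries versus reported solutions.** Under noise, evaluating a good design is different from being able to name it [7, 8]. Our loss requires naming it.

**Pooled feedback** appears in Best-of-$K$ bandits [9] and noisy group testing [10]. The closest problem is selection from noisy subset optima, where Steinke [11] uses a binary tree and Leeman and Manurangsi [12] add random subsampling. Those models choose each pool afresh, whereas ours can only grow.

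**Borrowed tools.** Our Scan routine combines the folklore egg-dropping schedule with Chan's idea [13] of ordering subproblems randomly so that few need recursion. We also use Rényi's count of records, Moreau's proximal points, a discrete Glaeser-type inequality, and Kneser's inequality for parallel volumes. The forms we need are proved below.

## 2 Problem Setting

### 2.1 Tasks, votes, and incumbents

**Tasks.** There are $k\ge1$ tasks: a seed and $k-1$ children. They share the domain $\mathcal X=[0,1]^d$, an unknown objective $f$ and an unknown utility $u$. Each starts with an empty history. This is the model of [1] with a generator that copies its anchor, which satisfies their Condition 4.4 with $\delta_+=1$. The case $k=1$ needs no generator.

**Feedback.** In round $t$, a possibly randomized policy chooses a task $i_t$ and a design $x_t$. It observes
$$y_t=f(x_t)+\xi_t,\qquad \tilde u_t=u(\bar y_t)+\xi'_t,\qquad \bar y_t=\max\{f(x_s):s\le t,\ i_s=i_t\}.$$
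The noises are independent standard Gaussians. A task *holds* the designs evaluated in it.

### 2.2 Objectives and utilities

The objective lies in one of two known classes. In both, $|f|\le1$.

- **Hölder ball.** With $p=\lceil\nu\rceil-1$, all partial derivatives of order at most $p$ are bounded by 1, and those of order $p$ are $(\nu-p)$-Hölder with constant 1.
- **Matérn ball.** This is the unit ball of the RKHS of a Matérn-$\nu$ kernel with unit variance.

**Definition 2.1 (Utility).** For a fixed $\mu\in(0,1/2]$, the function $u:[-1,1]\to[0,1]$ satisfies $\mu(y-y')\le u(y)-u(y')\le y-y'$ for $y\ge y'$.

The lower slope bound is not assumed in [1]. Sigmoid and Gaussian-CDF utilities have one on any bounded range. It makes losses in $u$ and in $f$ comparable.

### 2.3 Solution loss and optimal exponents

Let $f^\star=\max f$ and $U^\star=u(f^\star)$. After round $T$ the policy reports $\hat x_T$ and suffers the *solution loss*
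$$\ell_T=U^\star-u(f(\hat x_T)).$$

**Definition 2.2 (Exponents).** The exponent $\alpha_k$ is the supremum of those $\alpha$ for which policies that know $T$ and use $k$ tasks achieve $\sup_{f,u}\mathbb E\,\ell_T=O(T^{-\alpha})$. The exponent $\alpha_{\rm any}$ is defined in the same way, with $k=1$ and a single policy for all $T$.

Constants may depend on the class, $k$, $\mu$ and the chosen exponents. The notation $\tilde O$ hides powers of logarithms. We write
$$d_k=\frac d{1+k(d+1)},\qquad H(q)=\frac{\min\{\nu,2\}}{d}\,q+\frac{(\nu-2)_+}{2\nu+d},\qquad q_0=\frac d{2\nu+d}.$$
Roughly, $T^{-H(q)}$ is how close to $f^\star$ one can come with $T$ evaluations on $T^q$ distinct designs, for $q_0\le q\le1$. Direct calculation gives
$$H(q_0)=\frac{\nu}{2\nu+d}<\frac1{2+2q_0}.\tag{1}$$

## 3 Scan-Climb-Test (SCT)

We describe the algorithms here and state their guarantees in §4. Given an accuracy $\eta$, let $W=\lceil8\eta^{-2}\log T\rceil$. There are three operations.

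- **Load** a set into a task: evaluate each of its designs that the task does not yet hold.
- **Read** a task: repeat a design it holds $W$ times and average the votes. An empty task reads 0 at no cost.
- **Test** a shortlist $\mathcal L$: evaluate each of its designs $W$ times and report the one with the best average objective value.

### 3.1 Known budget: approach each design along a path

SCT first scans a coarse grid. It then walks from that grid to a finer one in short steps. The incumbent thus rises a little at a time, and each small rise helps to identify the path responsible.

**Grids.** Fix $0<\alpha<\alpha'<\min\{\nu/d,\ \nu/(2\nu+d_k)\}$ and set
$$\eta=T^{-\alpha},\quad B=\lceil T^{\alpha'd_k/\nu}\rceil,\quad n_1=\lfloor B^{(k+1)/d}\rfloor-1,\quad n_2=\lfloor B^k/d\rfloor .$$
The coarse grid $\mathcal G_0=\{0,1/n_1,\dots,1\}^d$ has at most $B^{k+1}$ points. The fine grid is $\mathcal G=\{0,h,\dots,1\}^d$, where
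$$h=1/(n_1n_2)\asymp B^{-1/d_k}\asymp T^{-\alpha'/\nu}.\tag{2}$$

**Paths.** For $x\in\mathcal G$, round each coordinate to the coarse grid: down if it is at most $1/2$, and up otherwise. The path of $x$ starts at the rounded point and moves to $x$, one coordinate at a time, in steps of length $h$. Pad it to $B^k$ steps by repeating $x$. Every nontrivial step moves a coordinate toward $1/2$ without crossing it.

We add a bookkeeping task 0, which is never read and costs nothing to load.

> **Algorithm 1 (SCT).** Start with $\mathcal L=\emptyset$. Run $\mathrm{Scan}_k(\mathcal G_0)$, run $\mathrm{Climb}_k$ on all paths, and test $\mathcal L$. Stop if $T$ rounds are used.
>
> **$\mathrm{Scan}_j(S)$**, for $|S|\le B^{j+1}$:
> 1. If $j=0$, add $S$ to $\mathcal L$, load it into task 0, and return.
> 2. Split $S$ into at most $B$ groups of size at most $B^j$, and shuffle the groups.
> 3. For each group $G$: read task $j$, load $G$ into it, and read it again. If the reading rose by more than $2\eta$ (an *alarm*), call $\mathrm{Scan}_{j-1}(G)$. Otherwise load $G$ into tasks $0,\dots,j-1$.
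>
> **$\mathrm{Climb}_j(\mathcal P)$**, for a list of paths of $B^j$ steps:
> 1. If $j=0$, load the paths into task 0 and return.
> 2. Shuffle $\mathcal P$, cut each path into $B$ *legs* of $B^{j-1}$ steps, and run $\mathrm{Visit}_j(\mathcal P)$.
>
> **$\mathrm{Visit}_j(\mathcal C)$:**
> 1. If $\mathcal C$ is one path, load it into task $j$, call $\mathrm{Scan}_{j-1}$ on its points after the first, and return.
> 2. Read task $j$ to obtain a baseline.
> 3. For $b=1,\dots,B$, load the $b$-th legs of all paths in $\mathcal C$ into task $j$ and read it.
>    - If the reading exceeds the baseline by more than $2\eta$ (an *alarm*), call $\mathrm{Climb}_{j-1}$ on these legs. Then run $\mathrm{Visit}_j$ on the first half of $\mathcal C$, then on the second half, and return.
>    - Otherwise load these legs into tasks $0,\dots,j-1$.

### 3.2 Unknown budget: ration new designs

Fix $q\in(q_0,1]$ and $0<\alpha<\min\{H(q),1/(2+2q)\}$. Lemma B.2 provides lists $S_n$ and $S'_n$ of $O(n^q)$ designs. The list $S'_n$ is computed from $O(n)$ *pilot* evaluations on $S_n$. To *show* a list $S$, shuffle it and evaluate each design $\lceil n/|S|\rceil$ times in a row.

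> **Algorithm 2.** For $n=2,4,8,\dots$, set $\eta=n^{-\alpha}$ and $W=\lceil8\eta^{-2}\log n\rceil$.
> 1. Show $S_n$, make the pilot evaluations, and show $S'_n$.
> 2. Concatenate the show rounds of all epochs so far. Cut them into blocks with lengths in $[W,2W)$, and let $\hat m_b$ be the average vote in block $b$.
> 3. Flag the first block, the last block, and each other block with $\hat m_{b+1}-\hat m_{b-1}>2\eta$.
> 4. Test the designs in flagged blocks, using at most $n$ rounds. Report the winner until the next epoch ends.

If a step cannot be completed, report any evaluated design.

## 4 Theoretical Analysis

### 4.1 Main bounds

**Theorem 4.1 (Known budget).** *Let $0<\nu\le2$ and $d,k\ge1$. On the Hölder ball,*
$$\alpha_k=\min\Big\{\frac\nu d,\ \frac{\nu}{2\nu+d_k}\Big\}.$$
*On the Matérn ball, $\alpha_k$ is at least this value, with equality if $d=1$ or $d\ge2\nu+d_k$.*

The Matérn cases of equality include $\nu=1/2$ in every dimension, and every $\nu\le2$ when $d\ge5$.

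*Proof sketch.* At accuracy $\epsilon$, the budget pays for about $B=T\epsilon^2$ averages.

(a) *Scanning.* Each task narrows the candidates by a factor $B$, and so does the test. This handles $B^{k+1}$ coarse points.

(b) *Climbing.* Paths of $B^k$ steps multiply the number of points by about $B^{kd}$. Setting $B^{k+1+kd}=\epsilon^{-d/\nu}$ gives the second exponent. Loading the grid gives the first.

(c) *Lower bound.* Hide a flat-topped bump of volume about $B^{-(k+1)}$, whose rim is $B^k$ times thinner than its radius. A policy crosses the rim before it notices, and the votes then narrow the location too little.

See Appendices B.1, C.1 and C.2 for the proof.

**Theorem 4.2 (Unknown budget).** *For one task, all $\nu>0$ and $d\ge1$, and both classes,*
$$\alpha_{\rm any}=\max_{0\le q\le1}\min\Big\{H(q),\ \frac1{2+2q}\Big\}>\frac{\nu}{2\nu+d}.\tag{3}$$
*For $\nu\le2$ this equals $\min\{\nu/d,\ 1/(1+\sqrt{1+2d/\nu})\}$.*

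*Proof sketch.* To reach loss $t^{-H(q)}$ at time $t$, a policy must spread about $t^q$ designs over the domain. It then steps on any bump of volume $t^{-q}$, even one of height $t^{-1/2}$ that is too low to notice yet. Later votes cannot locate that bump, and objective values need $t^{1+q}$ rounds. Algorithm 2 matches both constraints. See Appendices B.2, C.1 and C.3 for the proof.

**Proposition 4.3 (Many tasks).** *For all $\nu>0$ and $d,k\ge1$, and both classes,*
$$\min\Big\{H(1),\frac{k}{2k+2}\Big\}\le\alpha_k\le\min\Big\{H(1),\frac12\Big\}.$$
*The second inequality holds even with an unlimited number of tasks.*

See Appendices B.3 and C.1 for the proof.

### 4.2 Discussion of the theoretical results

**Q. Why does the doubling trick fail?** A restart needs a fresh incumbent. For $\nu\le2$ and $d<4\nu$,
$$1+\sqrt{1+2d/\nu}>\max\{d/\nu,\ 2+d/(2\nu)\},$$
so $\alpha_{\rm any}<\alpha_1$ on both classes. Given $k$ fresh tasks per doubling of time, restarts attain every exponent below $\alpha_k$ without knowing $T$. This uses $O(\log T)$ tasks, as GSR does. In GSR's bound the extra tasks appear as an overhead, while here they give a polynomial gain.

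**Q. How does this relate to task regret?** The task regret of [1] sums $U^\star-u(\bar y_t)$. With one task, this is at most $\ell_t$ whenever the reported design has been evaluated. Algorithm 2 therefore attains expected task regret $O(T^{1-\alpha})$ for any $\alpha<\alpha_{\rm any}$. Our lower bounds concern reporting the solution, which is the goal stated in Eq. (2) of [1]. They do not bound task regret.

**Q. What if there are several unrelated seeds?** For a fixed number of seeds with $k$ tasks each, split half the budget among them and run SCT on each. Split the other half to read their incumbents, and report the solution of the best-reading seed. Each incumbent's utility lies between that of the seed's reported solution and that of its optimum. The comparison thus adds only $\tilde O(T^{-1/2})$ to the loss.

**Q. Is the noiseless incumbent essential?** Yes. If votes depend only on the largest *observed* value, a policy that knows $u$ can simulate them, and the exponent returns to $\nu/(2\nu+d)$. The two definitions of the incumbent in [1] therefore give polynomially different problems.

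## 5 Conclusion and Limitations

When votes concern the true incumbent, single-task BO is not the limit of open-ended BO. The limit depends on the number of incumbents and on whether the budget is known.

For a known budget and fixed $k$, some cases remain open. For $\nu>2$, our bounds match only when they reach the ceiling $H(1)$, as they do whenever $H(1)\le1/4$. For Matérn balls with $\nu\le2$, the open cases are $2\le d<2\nu+d_k$.

We use one vote of constant variance per round and do not optimize logarithmic factors. Our algorithms for $k>1$ use copies of a task, which the theory of [1] allows but its implementation filters out. We report no experiments.

## A Preliminaries

**Function classes.** The Matérn-$\nu$ RKHS on $\mathcal X$ consists of the restrictions of functions in the $L^2$-Sobolev space of order $\nu+d/2$ on $\mathbb R^d$, with an equivalent norm [14, Ch. 10]. We use two consequences.

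- By Sobolev embedding, the Matérn ball lies in a multiple of the Hölder ball of any order $\nu'<\nu$. Appendix B works for Hölder balls of any fixed radius, and our exponents are continuous in $\nu$. Its conclusions therefore transfer to Matérn balls.
- For fixed $\psi\in C_c^\infty(\mathbb R^d)$ and $h\le1$, the function $h^\nu\psi((\cdot-\theta)/h)$ has norm $O(1)$ in both classes, by scaling.

An entry of a sequence is a *record* if it strictly exceeds all earlier entries.

**Lemma A.1 (Records).** *A uniformly shuffled list of $n$ numbers has more than $L$ records with probability at most $(n+1)2^{-L}$.*

*Proof.* Break ties in a fixed way, which can only add records. The relative ranks of successive entries are independent, so entry $i$ is a record with probability $1/i$, independently. The count $R$ satisfies $\mathbb E\,2^R=\prod_{i\le n}(1+1/i)=n+1$. Apply Markov's inequality. ∎

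An *environment* draws a hidden $\theta$ from a fixed prior. It sets the two Gaussian means in round $t$ as functions of $\theta$ and the actions up to and including round $t$. For a fixed policy, we identify it with the joint law of $\theta$, the transcript and the report. The *discrepancy* $D$ of two environments is the sum of squared differences between their means along the transcript.

**Lemma A.2 (Change of environment).** *For every $\delta>0$, $\mathrm{TV}(P,Q)\le Q(D>\delta)+\sqrt\delta/2$. In particular, $\mathrm{TV}(P,Q)\to0$ if $D\to0$ in $Q$-probability.*

*Proof.* Let $R$ use the means of $Q$ until the running discrepancy would exceed $\delta$, and those of $P$ from then on. Coupling gives $\mathrm{TV}(Q,R)\le Q(D>\delta)$. The chain rule gives $\mathrm{KL}(R\|P)\le\delta/2$. Apply Pinsker's inequality. ∎

## B Upper bounds on the loss

For a finite set $A$, write $v(A)=\max_{x\in A}u(f(x))$, with $v(\emptyset)=0$.

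For $\nu\le2$, a grid of spacing $h$ that includes the boundary contains a point within $O(h^\nu)$ of $f^\star$ in value. Indeed, multilinear interpolation on each cell has error $O(h^\nu)$ and is maximized at a vertex.

### B.1 Theorem 4.1: achievability

Let $T$ be large, and put
$$L=\lceil5\log_2T\rceil,\qquad \epsilon=\eta(\log T)^{2k+2},\qquad v_0=U^\star-\epsilon .$$
Call a run *good* if every average is within $\eta$ of its mean and every shuffle has at most $L$ records. Here groups and paths are valued by $v$. Call a step $x\to x'$ *gentle* if
$$u(f(x'))\le\max\{u(f(x)),v_0\}+\eta .$$
With $A$ denoting the set held by task 0, define
$$\Phi=\max\{v(A),v_0\}-\max\{v(\mathcal L),v_0\}.$$
Since $\mathcal L\subseteq A$, we have $\Phi\ge0$. Initially $\Phi=0$.

**Lemma B.1 (Cost of a call).** *Let $v_0$ be arbitrary, and suppose tasks $0,\dots,k$ hold the same set. Run $\mathrm{Scan}_k$ on at most $T$ designs, or $\mathrm{Climb}_k$ on at most $T$ paths that start in this set and have gentle steps. In a good run, the call:*

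*(i) adds exactly its input to each of tasks $0,\dots,k$;*

*(ii) makes $O(L^{2k}B)$ readings and adds $O(L^{2k}B)$ designs to $\mathcal L$;*

*(iii) increases $\Phi$ by $O(L^{2k+1}\eta)$.*

*Proof.* **Step 1: synchronization.** We claim that every level-$j$ call or visit starts with tasks $0,\dots,j$ holding the same set, and adds exactly its input to each. Every set loaded into task $j$ is next loaded into the lower tasks, either directly or through a level-$(j-1)$ call. A visit either loads all its paths or visits both halves of its list. The claim follows by induction on $j$ and on the length of the list.

When $\mathrm{Climb}_{j-1}$ receives the $b$-th legs, their starting points are already held by the lower tasks. They are either the starts of the paths or the ends of the preceding legs.

**Step 2: alarms are rare.** In a good run, an alarm implies that the value of task $j$ strictly increased. In $\mathrm{Scan}_j$, only a record group can increase it. So there are at most $L$ alarms.

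When $\mathrm{Visit}_j(\mathcal C)$ starts, task $j$ holds all paths that precede $\mathcal C$ in the shuffle. An alarm therefore implies that $\mathcal C$ contains a record path. Each path lies in at most $L$ nodes of the halving tree. Hence one $\mathrm{Climb}_j$ call has at most $L^2$ alarms at level $j$, and at most $2L^2+1$ visits.

Each visit directly makes at most one lower-level call. Over all levels there are thus $O(L^{2k})$ calls and visits. Each directly makes $O(B)$ readings and adds at most $B$ designs to $\mathcal L$. This proves (ii).

**Step 3: the potential.** The set $A$ changes in four ways.

- $\mathrm{Scan}_0$ adds the same set to $A$ and $\mathcal L$. This cannot increase $\Phi$.
- $\mathrm{Climb}_0$ adds points one gentle step away from $A$. This increases $\Phi$ by at most $\eta$.
- $\mathrm{Scan}_j$ loads groups that raised no alarm. By Step 1, each changes $v(A)$ exactly as it changed task $j$, hence by at most $4\eta$. At most $L$ groups in the call change it at all.
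- A visit loads the legs that precede its alarm, or all legs if there is none. These are compared with one baseline, so together they raise $v(A)$ by at most $4\eta$.

Summing over the $O(L^{2k})$ calls and visits proves (iii). ∎

*Proof of achievability.* **Step 1: all steps are gentle.** Consider a nontrivial step $x\to x'=x+h\mathbf e$ with $u(f(x'))>v_0$. By Definition 2.1, $f^\star-f(x')\le\epsilon/\mu$.

Let $J=\lceil2\epsilon/(\mu\eta)\rceil$, which is polylogarithmic in $T$. The step heads toward $1/2$ without crossing it, and $Jh\le1/2$. So the line continues inside $\mathcal X$ for $J$ more steps.

Because $\nu\le2$, consecutive increments of $f$ along this line differ by at most $Ch^\nu$. With $\Delta=f(x')-f(x)$, we get
$$\epsilon/\mu\ \ge\ f(x'+Jh\mathbf e)-f(x')\ \ge\ J\Delta-CJ^2h^\nu .$$
Hence $\Delta\le\eta/2+CJh^\nu\le\eta$, by (2) and $\alpha'>\alpha$. Since $u$ is increasing and 1-Lipschitz, the step is gentle.

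**Step 2: the budget suffices.** Loading costs at most $k|\mathcal G|=O(T^{\alpha'd/\nu})=o(T)$ rounds. In a good run, readings and the test cost
$$\tilde O(BW)=\tilde O(T^{\alpha'd_k/\nu+2\alpha})=o(T).$$

**Step 3: the run is good.** Given the past, each average or shuffle fails with probability at most $2T^{-4}$, by the Gaussian tail bound and Lemma A.1. The counts in Lemma B.1 apply up to the first failure, so at most $T$ operations need to be considered. The run is good with probability $1-O(T^{-3})$.

**Step 4: the loss.** At the end of a good run, $A=\mathcal G$, so $v(A)\ge U^\star-\eta$. Also $\Phi=O(L^{2k+1}\eta)=o(\epsilon)$. Therefore
$$\max\{v(\mathcal L),v_0\}\ge U^\star-\eta-\Phi>v_0,$$
which forces $v(\mathcal L)>U^\star-\epsilon$. The test loses at most $2\eta$ more. Thus $\mathbb E\,\ell_T=\tilde O(T^{-\alpha})$. ∎

### B.2 Theorem 4.2: achievability

**Lemma B.2 (Candidates).** *Let $q_0\le q\le1$. There is a fixed list $S_n$, and a list $S'_n$ computed from $O(n)$ evaluations on $S_n$, such that both have deterministic length $O(n^q)$ and, with probability $1-O(1/n)$,*
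$$f^\star-\max_{S'_n}f=\tilde O(n^{-H(q)}).$$

*Proof.* Put $r=n^{-q/d}$. For $\nu\le2$, let $S_n$ be empty and let $S'_n$ be a grid with spacing of order $r$.

Let $\nu>2$. Split $\mathcal X$ into cubes of side $h=1/\lceil n^{1/(2\nu+d)}\rceil$. In each cube, place a scaled copy of a fixed interpolation node set for polynomials of degree at most $p$. These $O(n^{q_0})$ nodes form $S_n$. Evaluate each node $\lceil nh^d\rceil$ times, and let $\hat f_K$ interpolate the averages in cube $K$.

Set $\lambda=h^{\nu-2}\log n$. For each $K$, take an $r$-net of its $h$-neighbourhood, of size $O((h/r)^d)$. For each net point $z$, put into $S'_n$ a proximal point
$$x_z\in\operatorname*{arg\,max}_{x\in K}\ \hat f_K(x)-\lambda|x-z|^2 .$$
Then $|S'_n|=O(n^q)$.

Let $K$ contain a maximizer $x^\star$, and put $g=f-\hat f_K$. With probability $1-O(1/n)$, the polynomial $\hat f_K$ is within $O(h^\nu\sqrt{\log n})$ of the Taylor polynomial of $f$ at $x^\star$ on all nodes of $K$. By equivalence of norms on polynomials and Taylor's theorem, the derivatives of $g$ of order $j\le2$ are then $O(h^{\nu-j}\sqrt{\log n})$ on $K$. For large $n$, this gives $|\nabla g|\le\lambda h$ and $\|\nabla^2g\|\le\lambda$.

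The point $z^\star=x^\star+\nabla g(x^\star)/(2\lambda)$ lies within $h$ of $K$. Take a net point $z$ with $|z-z^\star|\le r$, and write $\Delta=x_z-x^\star$. The definition of $x_z$ and Taylor's theorem give
$$\hat f_K(x_z)-\hat f_K(x^\star)\ge\lambda|\Delta|^2+2\lambda\Delta\cdot(x^\star-z),$$
$$g(x_z)-g(x^\star)\ge2\lambda\Delta\cdot(z^\star-x^\star)-\tfrac\lambda2|\Delta|^2 .$$
Adding them,
$$f(x_z)-f^\star\ge\tfrac\lambda2|\Delta|^2-2\lambda|\Delta|r\ge-2\lambda r^2 .$$
Finally, $\lambda r^2=\tilde O(n^{-H(q)})$. ∎

*Proof of achievability.* By (1), the maximizer $q$ in (3) exceeds $q_0$, and the maximum exceeds $\nu/(2\nu+d)$. Run Algorithm 2 with this $q$, and consider a large epoch $n$.

**Step 1: few rises.** Let $R_s$ be the mean vote in the $s$-th show round. Only show rounds introduce new designs, so $R_s$ is the best utility among the designs in the first $s$ show rounds. Call $s$ a *rise* if $s=1$ or $R_s>R_{s-1}$.

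A rise is a record of its own shuffle, and there have been $O(\log n)$ shuffles. Whether a round is a show round is decided before its noise is drawn, so the vote noises in show rounds are independent standard Gaussians. Hence, with probability $1-O(1/n)$:

- there are $L'=O(\log^2n)$ rises;
- every $\hat m_b$ is within $\eta$ of the average $m_b$ of $R_s$ over block $b$;
- the conclusion of Lemma B.2 holds.

Work on this event.

**Step 2: the shortlist contains a good design.** A rise in an unflagged block $b$ has size at most $m_{b+1}-m_{b-1}\le4\eta$. Take the last rise that lies in a flagged block. Its design has utility within $4\eta L'$ of the final $R_s$, and the final $R_s$ is at least $U^\star-\tilde O(n^{-H(q)})$.

**Step 3: the shortlist is short.** A flagged interior block has $m_{b+1}>m_{b-1}$, so it or a neighbour contains a rise. Thus at most $3L'+2$ blocks are flagged.

A list $S$ shown in epoch $n'$ has length $O(n'^q)$. The number of its designs in any one block is at most
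$$\min\{|S|,\ 2W|S|/n'+2\}=O(W^q).$$
To see this, use the first term when $n'\le W$ and the second otherwise. The shortlist therefore has $\tilde O(W^q)$ designs. Testing it takes $\tilde O(W^{1+q})=\tilde O(n^{\alpha(2+2q)})=o(n)$ rounds, so the test finishes.

**Step 4: combine.** The report of epoch $n$ has expected loss $\tilde O(n^{-\alpha})$. Epoch $n$ lasts $\Theta(n)$ rounds, so at time $T$ the last completed epoch has $n\asymp T$. ∎

For $\nu\le2$, solving $q\nu/d=1/(2+2q)$ gives $2+2q=1+\sqrt{1+2d/\nu}$. The solution satisfies $q\le1$ exactly when $d\le4\nu$. This yields the closed form in Theorem 4.2.

### B.3 Proposition 4.3: achievability

Fix $0<\alpha<\min\{H(1),k/(2k+2)\}$. Take $\eta=T^{-\alpha}$, $B=\lceil T^{1/(k+1)}\rceil$, $q=1$ and $n=\lfloor cT\rfloor$ for a small constant $c$. Run $\mathrm{Scan}_k(S_n)$, make the pilot evaluations, run $\mathrm{Scan}_k(S'_n)$, and test $\mathcal L$.

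As in B.1, the run is good with probability $1-O(T^{-3})$. By Lemma B.1 with $v_0=0$, it uses $O(kn)+\tilde O(BW)\le T$ rounds and ends with $v(\mathcal L)\ge v(S'_n)-\tilde O(\eta)$. Lemma B.2 then gives expected loss $\tilde O(T^{-\alpha})$. ∎

## C Lower bounds on the loss

Throughout, $u(y)=(1+y)/2$ and $\theta$ is uniform on $[1/4,3/4]^d$. Fix a smooth nonincreasing $\chi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Put $\phi(z)=\chi(|z|-1)$.

### C.1 Forced coverage and the ceiling

**Lemma C.1 (Coverage).** *Let $q>q_0$ and $\alpha>H(q)$. Suppose $t$-round policies, with any number of tasks, have worst-case expected loss $O(t^{-\alpha})$ on either class. Run them on $f\equiv0$. With probability tending to 1, some evaluated design lies within $r=t^{-q/d}$ of an independent $\theta$.*

*Proof.* Let $h=r$ if $\nu\le2$, and $h=t^{-1/(2\nu+d)}/\log t$ otherwise. Then $r\le h$ for large $t$, and $th^{2\nu+d}\to0$. For a small constant $c$, the function
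$$f_\theta(x)=ch^{\nu-2}\,(r^2-|x-\theta|^2)\,\phi\big((x-\theta)/h\big)$$
belongs to both classes. Its maximum is $ch^{\nu-2}r^2=t^{-H(q)+o(1)}$, and it is nonpositive outside the ball of radius $r$ about $\theta$.

Let $P$, $P^-$ and $Q$ be the environments of the objectives $f_\theta$, $\min\{f_\theta,0\}$ and $0$. Let $E$ be the event that all designs and the report avoid this ball.

Under $P$, the loss on $E$ is at least $t^{-H(q)+o(1)}$. Markov's inequality gives $P(E)\to0$. The first two objectives agree outside the ball, so $P^-(E)=P(E)$.

Under $P^-$, the incumbent in round $s$ lies between $-|f_\theta(x_s)|$ and 0. The discrepancy of $P^-$ and $Q$ is therefore at most $2\sum_sf_\theta(x_s)^2$. Under $Q$ the designs are independent of $\theta$, so this sum has mean $O(th^{2\nu+d})\to0$. Lemma A.2 gives $Q(E)\to0$. Finally, under $Q$ the report lies in the ball with probability $O(r^d)\to0$. ∎

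*Proof of the second inequality in Proposition 4.3.* For $q>1$ the conclusion of Lemma C.1 is impossible, because $t$ balls of radius $r$ have total volume $O(t^{1-q})\to0$. Hence no exponent above $H(1)$ is attainable. For $\nu\le2$ this is the bound $\nu/d$ in Theorem 4.1.

For the bound $1/2$, let $\epsilon=T^{-1/2}/\log T$ and let $f_\pm$ be $\pm\epsilon$ times the first coordinate. Both lie in both classes for large $T$. By Lemma A.2, their environments are at total variation distance $o(1)$. The two losses of any report sum to $\epsilon/2$, so one expected loss is at least $(1-o(1))\epsilon/4$. ∎

### C.2 Theorem 4.1: the thin-rim instance

It remains to show that $\alpha_k\le\nu/(2\nu+d_k)$ on the Hölder ball, and on the Matérn ball when $d=1$. Fix $\alpha$ with $\nu/(2\nu+d_k)<\alpha<1/2$, and any sequence of $T$-round policies. We show that the loss is $T^{-\alpha}/2$ with probability tending to 1.

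**Step 1: the instance.** For a large constant $C_0$, set
$$\epsilon=T^{-\alpha},\quad W=\Big\lceil\frac{1}{\epsilon^2\log T}\Big\rceil,\quad B=\Big\lceil\frac TW\Big\rceil+1,\quad w=(B^{k+1}\log T)^{-1/d},\quad h=C_0\epsilon^{1/\nu}.$$
Then $B=T^{1-2\alpha+o(1)}$, and the choice of $\alpha$ gives
$$W\epsilon^2\to0,\qquad B^{k+1}w^d\to0,\qquad \frac{B^kh}{w}=T^{(1-2\alpha)/d_k-\alpha/\nu+o(1)}\to0.\tag{4}$$
Define
$$f_\theta(x)=\epsilon\,\chi\big((|x-\theta|-w)/h\big).$$
Since $h\le w$, its derivatives of order $j$ are $O(\epsilon h^{-j})$. Its Hölder norm is thus $O(\epsilon h^{-\nu})=O(C_0^{-\nu})$.

When $d=1$, the derivative $f_\theta'$ is a sum of two scaled bumps, so $|\omega\hat f_\theta(\omega)|\le2\epsilon|\widehat{\chi'}(h\omega)|$. Therefore
$$\int|\omega|^{2\nu+1}|\hat f_\theta|^2\le4\epsilon^2h^{-2\nu}\int|\omega|^{2\nu-1}|\widehat{\chi'}|^2=O(C_0^{-2\nu}).$$
Also $\|f_\theta\|_2\to0$. For large $C_0$, the function lies in the required class.

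**Step 2: a simpler environment.** Let $\tau_i$ be the first round in which task $i$ evaluates a design within distance $w$ of $\theta$. Round it up to a multiple of $W$ to get $\tau_i^+$, and treat values beyond $T$ as $\infty$. Each $\tau_i^+$ takes at most $B$ values.

Let $P$ be the environment of $f_\theta$. Define $Q$ as follows. The objective mean is always 0. The vote mean in round $t$ is $u(\epsilon)$ if $t\ge\tau^+_{i_t}$, and $u(0)$ otherwise.

Let $V$ count the rounds with $|x_t-\theta|\le2w$. Let $V_i$ count the *rim rounds* of task $i$. These are its rounds after which the distance from $\theta$ to the set it holds lies in $(w,w+h)$.

The objective means of $P$ and $Q$ differ only in rounds counted by $V$. The vote means differ only in rim rounds and in rounds with $\tau_{i_t}\le t<\tau^+_{i_t}$. Hence
$$D\le\epsilon^2\Big(V+kW+\sum_{i=1}^kV_i\Big).\tag{5}$$

**Step 3: removing the dependence on $\theta$.** For each possible value $\mathbf b$ of $(\tau_1^+,\dots,\tau_k^+)$, let $Q_{\mathbf b}$ be the version of $Q$ with these switching times fixed in advance. Under $Q_{\mathbf b}$, the transcript and report are independent of $\theta$. The densities of $Q$ and $Q_{\mathbf b}$ agree on the event $\{\tau^+=\mathbf b\}$. So every event $F$ satisfies
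$$Q(F)\le\sum_{\mathbf b}Q_{\mathbf b}(F),\tag{6}$$
where the sum has at most $B^k$ terms.

Under each $Q_{\mathbf b}$, the mean of $V$ is $O(Tw^d)$. By Markov's inequality, (6) and (4),
$$Q\big(V>W\ \text{ or }\ |\hat x_T-\theta|\le2w\big)=O(B^{k+1}w^d)\to0.\tag{7}$$

**Step 4: rim rounds are rare.** For finite $A\subset\mathcal X$, let $A_s$ be its closed $s$-neighbourhood. Within the Voronoi cell of $a\in A$, contraction about $a$ by the factor $w/(w+h)$ maps $A_{w+h}$ into $A_w$. Summing over cells,
$$\operatorname{vol}(A_{w+h})\le(1+h/w)^d\operatorname{vol}(A_w).$$
Thus $\operatorname{vol}(A_{w+h}\setminus A_w)=O(h/w)$, however large $A$ is. Under each $Q_{\mathbf b}$, the mean of $V_i$ is therefore $O(Th/w)$.

Let $Q^{(i)}$ be the version of $Q$ in which the votes of task $i$ never switch. It can be coupled with $Q$ to give the same actions through round $\tau_i$. All rim rounds of task $i$ precede $\tau_i$, so $V_i$ has the same law under both.

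The analogue of (6) for $Q^{(i)}$ needs only the terms with $b_i=\infty$, and there are at most $B^{k-1}$ of them. By Markov's inequality and (4),
$$Q(V_i>W)=O\Big(B^{k-1}\cdot\frac{Th}{Ww}\Big)=O(B^kh/w)\to0.\tag{8}$$

**Step 5: combine.** By (5), (7) and (8), we have $D\le(2k+1)W\epsilon^2\to0$ with $Q$-probability tending to 1. Lemma A.2 gives $\mathrm{TV}(P,Q)\to0$. By (7), the report misses the support of $f_\theta$ with $P$-probability tending to 1, and its loss is then $\epsilon/2$. Letting $\alpha$ decrease to $\nu/(2\nu+d_k)$ completes the proof. ∎

### C.3 Theorem 4.2: a bump found too early

If $H(1)\le1/4$, the maximum in (3) is $H(1)$, and C.1 gives the bound. Otherwise, by (1), the maximum is attained at some $q\in(q_0,1)$ with $H(q)=1/(2+2q)$. Since $H(q)>H(q_0)=1/(2+d/\nu)$, we have $q\nu/d<1/2$.

Suppose one single-task policy has worst-case expected loss $O(t^{-\alpha})$ at all times $t$, with $\alpha>H(q)$. For large $t$, put
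$$r=t^{-q/d},\qquad\epsilon=\frac{t^{-1/2}}{\log t},\qquad T=\lfloor t^{1+q}\rfloor,\qquad f_\theta(x)=\epsilon\,\phi\big((x-\theta)/r\big).$$
Because $\epsilon r^{-\nu}\to0$, this objective lies in both classes. Let $P$ be its environment over $T$ rounds.

Let $Q$ have objective mean 0 throughout, and vote mean $u(0)$ through round $t$ and $u(\epsilon)$ afterwards. Under $Q$, the transcript and report are independent of $\theta$. Its first $t$ rounds are those of the objective $f\equiv0$.

By Lemma C.1, with $Q$-probability tending to 1, some design evaluated by round $t$ lies within $r$ of $\theta$. On this event, the vote means of $P$ and $Q$ agree after round $t$. If $V$ counts the rounds with $|x_s-\theta|\le2r$, then on this event
$$D\le\epsilon^2(t+V).$$
Moreover $\mathbb E_QV=O(Tr^d)=O(t)$, and $t\epsilon^2\to0$. Lemma A.2 gives $\mathrm{TV}(P,Q)\to0$.

Under $Q$, and hence under $P$, the report $\hat x_T$ misses the support of $f_\theta$ with probability tending to 1. The worst-case expected loss at time $T$ is therefore at least
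$$(1-o(1))\,\epsilon/2=T^{-1/(2+2q)-o(1)}.$$
This contradicts $\alpha>H(q)=1/(2+2q)$. ∎
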